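\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Price of Polynomial Time\\ in Private Regression}
\author{Claude}
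\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a polynomial-time algorithm can perform linear regression under pure differential privacy, when nothing is assumed about the data beyond a crude bound on its scale. Given $n$ samples in $d$ dimensions, an $\eta$ fraction of them corrupted, an exponential-time algorithm achieves excess error $\tilde O\big(\eta+\frac{d+\log(1/\beta)}{\eps n}\big)$ in truncated squared loss with probability $1-\beta$. We give a polynomial-time algorithm whose error is $d$ times this bound. We also prove, under the randomized Exponential Time Hypothesis, that no polynomial-time algorithm that outputs a regression vector achieves $d^{1-\gamma}$ times this bound, for any $\gamma>0$.

In particular, efficient pure private regression takes $d^{2\pm o(1)}$ samples, whereas $\tilde O(d)$ suffice with unlimited time. Anderson, Bakshi, Majid and Tiegel obtained a quadratic bound for Gaussian data, with statistical-query evidence for its necessity at exponentially small failure probability. Our algorithm works for every distribution and uses no semidefinite programming. Our lower bound rests on a worst-case assumption and holds at failure probability $1/3$.
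\end{abstract}

\section{Introduction}

Least-squares regression is routinely run on medical and economic records, and its coefficients are routinely published. The covariates in such records may be heavy-tailed, discrete or nearly collinear, and a linear model is at best an approximation. Classical least squares copes with this: once its loss is truncated, it competes with the best linear predictor from about $d$ samples \cite{GKKW02,MVZ21}. We would like to know what the same guarantee costs when the coefficients must be private.

Anderson, Bakshi, Majid and Tiegel \cite{ABMT25} gave the first polynomial-time regression algorithm that satisfies pure differential privacy and depends only logarithmically on the scale of the data. It needs about $d^2$ samples, while exponential-time algorithms need about $d$ \cite{AUZ23}. Their algorithm certifies moment inequalities in the sum-of-squares proof system, so it requires a correctly specified model with Gaussian-like covariates. Their evidence that $d^2$ is necessary converts a private algorithm into a robust one \cite{GH22} and then applies a statistical-query lower bound \cite{DKS19}. The conversion requires failure probability $2^{-\Omega(n)}$, and does not constrain an algorithm that succeeds $99\%$ of the time.

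Thus $d^2$ samples were known neither to suffice for general data nor to be necessary at ordinary confidence levels. We address both points:
\begin{quote}\centering
\emph{How many samples does efficient private regression need\\ when the data distribution is arbitrary?}
\end{quote}

\subsection{Our Results}

We show that polynomial time costs a factor of $d$, in every term of the error. We first fix the privacy notion and the model.

\begin{definition}[Differential Privacy \cite{DMNS06}]
An algorithm $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(X)\in S]\le e^\eps\Pr[\cM(X')\in S]+\delta$ for all events $S$ and all datasets $X,X'$ that differ in one record. The case $\delta=0$ is called pure DP, or $\eps$-DP.
\end{definition}

\begin{problem}[Distribution-Free Robust Regression]\label{prob}
Let $R\ge1$, and let $\cD$ be any distribution on pairs $(x,y)\in\R^d\times\R$ with $\|x\|\le1$. Put
\[
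\err(\theta)=\E_{\cD}\min\{(y-\ip{x,\theta})^2,1\},\qquad
\OPT=\min_{\|\theta\|\le R}\E_{\cD}(y-\ip{x,\theta})^2 .
\]
An adversary sees $n$ i.i.d.\ samples from $\cD$ and replaces at most $\eta n$ of them. From the result, output $\hat\theta\in\R^d$ such that $\err(\hat\theta)\le\OPT+\alpha^2$ with probability at least $1-\beta$.
\end{problem}

The benchmark $\OPT$ is the ordinary least-squares risk. The learner's loss is truncated because otherwise a covariate that occurs with probability $1/n$ forces excess error of order $R^2/n$, even without privacy. Other truncation levels and other bounds on $\|x\|$ follow by rescaling. As in \cite{ABMT25}, $R$ is a very loose bound, and polynomial dependence on it is not acceptable. Throughout, $\tilde O$ hides powers of $\log(nR)$.

\paragraph{Optimal private regression in polynomial time.} The exponential mechanism provides the reference rate.

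\begin{proposition}[Unlimited Time]\label{prop:it}
An exponential-time $\eps$-DP algorithm solves Problem~\ref{prob} with $\alpha^2=\tilde O\big(\eta+\frac{d+\log(1/\beta)}{\eps n}\big)$.
\end{proposition}

\begin{theorem}[Efficient Private Regression]\label{thm:upper}
For all $\eps,\beta\in(0,1)$ there is an $\eps$-DP algorithm, running in time polynomial in its input length and $\log R$, that solves Problem~\ref{prob} with
\[
\alpha^2=\tilde O\Big(d\cdot\Big(\eta+\frac{d+\log(1/\beta)}{\eps n}\Big)\Big).
\]
\end{theorem}

The randomized Exponential Time Hypothesis (ETH) \cite{IP01} implies that 3SAT on $m$ variables has no bounded-error algorithm with running time $2^{o(m)}$.

\begin{theorem}[Matching Lower Bound (informal, see Theorem~\ref{thm:lower})]\label{thm:lowerinf}
Assume randomized ETH and fix $\gamma>0$. No polynomial-time $\eps$-DP algorithm solves Problem~\ref{prob} with $R=d^{13}$ and
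\[
\alpha^2\le \min\Big\{\frac1{64},\ d^{1-\gamma}\cdot\Big(\eta+\frac{d+\log(1/\beta)}{\eps n}\Big)\Big\}.
\]
For $(\eps,\delta)$-DP, the same holds with $\min\{d+\log(1/\beta),\log(\eps/\delta)\}$ in the numerator.
\end{theorem}

\begin{remark}[On Optimality]
For pure DP the two theorems match up to $d^{o(1)}$, simultaneously in $d,\alpha,\beta,\eps$ and $\eta$. The main case is $\eta=0$ and $\beta=1/3$. There the sample complexity is $d^{2\pm o(1)}/(\alpha^2\eps)$ in polynomial time and $\tilde O(d/(\alpha^2\eps))$ otherwise. For approximate DP with $\log(\eps/\delta)\le d$, the lower bound shows that efficient algorithms for Problem~\ref{prob} must pay nearly the \emph{product} of $d$ and $\log(\eps/\delta)$.
\end{remark}

\begin{remark}[Scope]
The lower bound applies to algorithms that output a vector $\hat\theta$, as in \cite{ABMT25}. Its hard distributions are non-Gaussian and misspecified, so it does not settle the Gaussian case. On Gaussian data, the algorithm of \cite{ABMT25} has better dependence on $\eps$, $\eta$ and $\log R$ than ours.
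\end{remark}

\begin{table}[h]\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}\hline
Paper & Data & Sample Complexity & Poly-time? & Privacy\\\hline\hline
\cite{AUZ23} & Gaussian & $\frac d{\alpha^2}+\frac d{\alpha\eps}$ & No & Pure\\\hline
\cite{BHH24} & Gaussian & $\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\eps}+\frac{d\log^2(1/\delta)}{\eps^2}$ & Yes & Approximate\\\hline
\cite{ABMT25} & Gaussian & $\frac{d^2}{\alpha^2}+\frac d{\alpha\eps}$ & Yes & Pure\\\hline
Proposition~\ref{prop:it} & Arbitrary & $\frac d{\alpha^2\eps}$ & No & Pure\\\hline
Theorem~\ref{thm:upper} & Arbitrary & $\frac{d^2}{\alpha^2\eps}$ & Yes & Pure\\\hline
Theorem~\ref{thm:lowerinf} & Arbitrary & at least $\frac{d^{2-\gamma}}{\alpha^2\eps}$ & Yes & Pure\\\hline
\end{tabular}
\caption{Sample bounds at constant failure probability, with logarithmic factors suppressed.}
\end{table}

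\subsection{Application: Prediction Error Without Moment Certificates}

In a correctly specified model, a weak anti-concentration condition removes the truncation. This gives the error guarantee of \cite{ABMT25} for covariates that need not have any moment beyond the second.

\begin{corollary}[Regression with General Covariates]\label{cor}
Let $R,L\ge1$ and $y=\ip{x,\theta}+\zeta$, where $\|\theta\|\le R$, $\Sigma=\E xx^\top\preceq LI$, and $\zeta$ is a standard Gaussian independent of $x$. Suppose that $\Pr[\ip{x,v}^2\ge c_0v^\top\Sigma v]\ge c_0$ for all $v$ and a constant $c_0>0$. If $\alpha$ is below a small constant and
\[
\alpha^2\ge d\Big(\eta+\frac{d+\log(1/\beta)}{\eps n}\Big)\mathrm{polylog}(nRL),
\]
then a polynomial-time $\eps$-DP algorithm achieves $\|\Sigma^{1/2}(\hat\theta-\theta)\|=O(\alpha)$ with probability $1-\beta$.
\end{corollary}

\section{Technical Overview}

Both results turn on directions of $\R^d$ that are supported by few samples. Roughly speaking, pure privacy forces an estimator to ignore directions supported by fewer than $d/\eps$ samples. An efficient algorithm can neutralize all directions supported by fewer than $\kappa$ samples by sacrificing $d\kappa$ samples, and we show that this loss of $d$ is unavoidable.

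\subsection{A Stable Geometry for Arbitrary Data}

\paragraph{Capping leverage.} We reweight the samples so that each has leverage $O(1/\kappa)$. Leverages sum to at most $d$, so at most $d\kappa$ samples lose weight. The weights are the fixed point of a contraction. Hence, on \emph{every} dataset, replacing one record changes the weighted covariance by a factor of only $1\pm\tilde O(1/\kappa)$.

\paragraph{Noise in the private geometry.} From the weighted data we build a positive quadratic $Q$ that has the same multiplicative stability and is minimized at the weighted least-squares solution. We sample with density proportional to $Q^{-\nu}$, where $\nu\approx d$. This is a Student-$t$ distribution shaped by the data, and it is $\eps$-DP once $\kappa\approx\nu/\eps$ up to logarithms.

\paragraph{Shrinking the truncation level.} One draw captures a constant fraction of the available improvement, provided the labels are bounded. So we iterate on residuals, dropping those above a threshold. Dropped samples make no progress. We compensate by lowering the truncation level at exactly the rate at which the other samples improve.

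\subsection{Hiding an Equation}

\paragraph{One equation can carry $d$ bits.} Let $w\in\{\pm1\}^N$ be random, with $N\approx d$. A fixed vector $\vartheta$ of norm $O(\sqrt N)$ satisfies $\ip{w,\vartheta}\approx N$ with probability $e^{-\Omega(N)}$. If only $o(N/\eps)$ records depend on $w$, then no $\eps$-DP algorithm can output such a vector with constant probability. This is not yet a lower bound, since the algorithm can ignore those records.

\paragraph{Sharing the equation.} We spread the equation over many records using a subspace built from a 3CNF formula, in the manner of linear secret sharing. If the formula is unsatisfiable, every accurate estimator must obey the equation. If it is satisfiable, all but a $d^{-1+\gamma}$ fraction of the records are jointly almost independent of $w$. With fewer than $d^{2-\gamma}/\eps$ samples, privacy then forbids obeying the equation. Checking the equation therefore decides satisfiability.

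\paragraph{The subspace.} We need a subspace that has an $N^\gamma$-sparse solution in one case, and only solutions with $N^{1-\gamma}$ coordinates of inverse-polynomial size in the other. We arrange the assignment as a matrix and compare its row hashes with its column hashes. Lossless hashing lets us decode a satisfying assignment even from a long signed list of candidates. We then compose the construction with itself along a lossless expander.

\section{Related Work}

\paragraph{Private linear regression.} Under approximate DP, Brown et al.\ \cite{BHH24} obtain sample complexity linear in $d$ for data with bounded leverage and residuals, building on \cite{BHS23}. The idea of stabilizing an estimator by limiting leverage, and then adding noise in the data's own geometry, comes from these works and \cite{KDH23}. Chen, Li, Rakhlin and Simchi-Levi \cite{CLRS25} handle general covariates under approximate DP by privately learning a reweighting. Our weights combine the leverage capping of \cite{CLM15} with the contraction that Cohen and Peng \cite{CP15} use for Lewis weights. Polynomial-tailed noise with a data-dependent scale appears in \cite{NRS07,BS19}.

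\paragraph{Computational lower bounds for private estimation.} The reduction of Georgiev and Hopkins \cite{GH22} has been combined with statistical-query and low-degree bounds for mean estimation \cite{DHPT25,CDMM26} and for regression \cite{ABMT25,ABCS26}. These arguments concern very small failure probabilities. We use the same reduction for the $\log(1/\beta)$ term. The $d^2$ term instead places a packing argument \cite{HT10} inside a reduction from 3SAT. Fan and Zou \cite{FZ26} use a similar coupling form of packing for information-theoretic bounds.

\paragraph{Sparse vectors in subspaces.} Amplifying the hardness of sparse solutions by self-composition goes back to Arora, Babai, Stern and Sweedyk \cite{ABSS97}. Over finite fields, Song recently reached the factor $N^{1-\gamma}$ for the nearest codeword problem (see Gao's account \cite{Gao26}). See \cite{SVP26} for recent work on the minimum distance problem and its history over the reals. We claim no priority for hardness of exact sparsity. Our reduction needs a statement over the reals with polynomially bounded magnitudes, which we prove directly. Hardt and Moitra \cite{HM13} earlier linked a threshold for robust subspace recovery to small-set expansion.

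\section{Preliminaries}

\subsection{Notation}
We write $\|v\|_M^2=v^\top Mv$. Logarithms are natural unless marked. For $a\in(0,1]$, let $|\mu|_a=\sum_i|\mu_i|^a$. This quantity satisfies the triangle inequality. For a map $H$ on the index set of $\mu$, the \emph{pushforward} $H\mu$ has entries $(H\mu)_z=\sum_{i:H(i)=z}\mu_i$. Thus $|H\mu|_a\le|\mu|_a$.

\subsection{Concentration and Privacy}

\begin{fact}[Bernstein]
A sum of independent variables, each within $B$ of its mean and with total variance $V$, is within $\sqrt{2Vj}+\frac23Bj$ of its mean with probability at least $1-2e^{-j}$.
\end{fact}

\begin{fact}[Random Signs]\label{fact:signs}
Let $g\in\{\pm1\}^N$ be uniform. Then $\Pr[|\ip{g,v}|\ge\|v\|/2]\ge3/16$ (Paley--Zygmund), and $\Pr[\ip{g,v}\ge s]\le e^{-s^2/(2\|v\|^2)}$ for $s>0$ (Hoeffding).
\end{fact}

\begin{fact}[Group Privacy]\label{fact:group}
If $\cM$ is $(\eps,\delta)$-DP and $X,X'$ differ in at most $k$ records, then $\Pr[\cM(X)\in S]\le e^{\eps k}(\Pr[\cM(X')\in S]+\delta/\eps)$.
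\end{fact}

\subsection{Lossless Hashing}

A family of maps $(H_y)$ on a set $\Omega$ is \emph{$(K,\xi)$-lossless} if $\E_y|H_y(A)|\ge(1-\xi)|A|$ for every $A\subseteq\Omega$ with $|A|\le K$, where the seed $y$ is uniform.

\begin{fact}[{Guruswami, Umans and Vadhan \cite[Theorem 3.3]{GUV09}}]\label{fact:guv}
Identify $\F_q^\ell$ with the polynomials of degree less than $\ell$, and let $E$ be irreducible of degree $\ell$. For $y\in\F_q$, define $H_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{0\le i<b}\in\F_q^b$. This family is $(h^b,\ell hb/q)$-lossless.
\end{fact}

When $q$ and $h$ are powers of two, each $H_y$ is $\F_2$-linear, because squaring is. The first part of the next lemma adapts the $\ell_1$ argument of \cite{BGIKS08}.

\begin{lemma}\label{lem:hash}
Let $(H_y)$ be $(K,\xi)$-lossless on $\Omega$.
\begin{enumerate}
\item If $\mu\in\R^\Omega$ has at most $K$ nonzero entries, then $\E_y|H_y\mu|_a\ge(1-2\xi)|\mu|_a$.
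\item Applying the same $H_y$ to every coordinate gives a $(K,t\xi)$-lossless family on $\Omega^t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega\ge0$ have at most $K$ nonzero entries. Integrating the definition over the level sets of $\omega$ gives
\begin{equation}\label{eq:max}
\E_y\sum_z\max_{i:H_y(i)=z}\omega_i\ge(1-\xi)\sum_i\omega_i .
\end{equation}
For part 1, take $\omega_i=|\mu_i|^a$. On each fiber, $|\sum_i\mu_i|^a\ge2\max_i\omega_i-\sum_i\omega_i$. Now sum over fibers.

For part 2, let $X$ be uniform on a set $A\subseteq\Omega^t$ of size at most $K$. Apply \eqref{eq:max} to the law of $X_i$ given $X_{<i}$. It says that the most likely value of $X_i$ given $(X_{<i},y,H_y(X_i))$ is correct with probability at least $1-\xi$. Guessing the coordinates in order recovers $X$ from $y$ and its hash with probability at least $1-t\xi$. This probability is at most $\E_y|H_y(A)|/|A|$.
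\end{proof}

\section{Private and Robust Distribution-Free Regression}

In this section we prove Theorem~\ref{thm:upper}. We may assume $n\ge\max\{d,3\}$ and $\OPT\le1$, since otherwise the claim is trivial. The main lemma provides one private step that makes constant relative progress on bounded labels.

For $A\ge1$, let $\cN$ be the grid of spacing $1/(2nA)$ in $[-2\sqrt n,2\sqrt n]^d$. Its points have norm at most $2n$, and $\log|\cN|=O(d\log(nA))$.

\begin{lemma}[One Private Step]\label{lem:step}
Let $\eps,\beta\in(0,1)$, $k\ge0$ and $0\le c\le1/80$. There is a polynomial-time $\eps$-DP algorithm \textsc{Step} that maps $n$ pairs with $\|x_i\|\le A$ and $|y_i|\le1$ to a point $\hat v\in\cN$, with the following guarantee.

Fix a distribution on such pairs and a vector $u$ with $\|u\|\le1$. With probability $1-\beta$, an i.i.d.\ sample is \emph{good}: on every dataset that differs from it in at most $k$ records, the output satisfies, with probability $1-\beta$,
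\begin{equation}\label{eq:step}
\E\min\{(y-\ip{x,\hat v})^2,1\}\le(1-c)\,\E y^2+c\,\E(y-\ip{x,u})^2+\xi .
\end{equation}
Here $\xi=O\big(\frac dn\big(k+\frac{(d+\log(1/\beta))\log(nA)}{\eps}\big)\big)$.
\end{lemma}

We first deduce the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\lambda=199/200$ and $c=1-\lambda^2\le1/80$. Set $s_t=\lambda^{t-T}$, where $T=O(\log(nR))$ is the least integer for which $s_0^2\ge4nR^2$. Set $R_t=(3n)^tR$ and $A=R_T$.

Start from $\theta_0=0$. In round $t=0,\dots,T-1$, write $r_t=y-\ip{x,\theta_t}$ and transform each record by
\[
(x,y)\longmapsto\begin{cases}(R_tx/s_t,\ r_t/s_t)&\text{if }|r_t|\le s_t,\\(0,0)&\text{otherwise.}\end{cases}
\]
Run \textsc{Step} on the transformed records with privacy parameter $\eps/T$, with $k=\eta n$, and with failure probability $\beta'=\beta/(2T|\cN|^T)$. Put $\theta_{t+1}=\theta_t+R_t\hat v$. The final output is $\theta_T$. It is $\eps$-DP by composition.

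Let $\theta^*$ attain $\OPT$. By induction $\|\theta^*-\theta_t\|\le R_t$, so we may use $u=(\theta^*-\theta_t)/R_t$ in round $t$. There are at most $T|\cN|^T$ possible pairs $(t,\theta_t)$. With probability $1-\beta/2$, the transformed clean sample is good for all of them. Hence \eqref{eq:step} holds in every round with probability $1-\beta$, and
\[
\xi=\tilde O\Big(d\Big(\eta+\frac{d+\log(1/\beta)}{\eps n}\Big)\Big).
\]

Let $L_t=\E\min\{r_t^2,s_t^2\}$. Multiplying \eqref{eq:step} by $s_t^2$ gives
\[
\E\big[\mathbf 1_{|r_t|\le s_t}\min\{r_{t+1}^2,s_t^2\}\big]\le(1-c)\,\E\big[\mathbf 1_{|r_t|\le s_t}r_t^2\big]+c\,\OPT+s_t^2\xi .
\]
When $|r_t|>s_t$, we have $\min\{r_{t+1}^2,s_{t+1}^2\}\le s_{t+1}^2=(1-c)\min\{r_t^2,s_t^2\}$. Adding the two cases yields $L_{t+1}\le(1-c)L_t+c\,\OPT+s_t^2\xi$, that is,
\[
\frac{L_{t+1}-\OPT}{s_{t+1}^2}\le\frac{L_t-\OPT}{s_t^2}+\frac{\xi}{1-c}.
\]
Finally, $L_0\le\E y^2\le2\OPT+2R^2\le4R^2$ and $s_T=1$. Therefore $\err(\theta_T)=L_T\le\OPT+1/n+2T\xi$.
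\end{proof}

It remains to prove Lemma~\ref{lem:step}. With $C$ a large constant, set
\[
j=\log(10/\beta),\quad\nu=\lceil30(d+j)\rceil,\quad p=\frac1{\log(nA^2)},\quad\kappa=C\Big(k+\frac{\nu}{\eps p}\Big).
\]
We prove \eqref{eq:step} with $\xi=O(d\kappa/n)$. If $d\kappa>n$, this is trivial and \textsc{Step} outputs $0$. So assume $d\kappa\le n$. Define
\[
w(s)=\max\{1,\kappa s\}^{-(1-p)},\qquad F(M)=I+\sum_{i=1}^nw(x_i^\top M^{-1}x_i)\,x_ix_i^\top .
\]

\begin{mdframed}
\begin{algorithm}[\textsc{Step}]\label{alg}\mbox{}
\begin{description}
\item[Input:] Pairs $(x_i,y_i)_{i\le n}$ with $\|x_i\|\le A$ and $|y_i|\le1$.
\item[Output:] A point $\hat v\in\cN$.
\item[Operations:]\mbox{}
\begin{enumerate}
\item Find the matrix $M\succeq I$ with $F(M)=M$, and put $w_i=w(x_i^\top M^{-1}x_i)$.
\item Put $b=\sum_iw_iy_ix_i$, $\ \bar v=M^{-1}b$, and $G=b^\top M^{-1}b$.
\item Draw independent standard Gaussians $g\in\R^d$ and $g'\in\R^{2\nu-d}$.
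\item Output the point of $\cN$ nearest to $v=\bar v+\sqrt{G+d\kappa}\;M^{-1/2}g/\|g'\|$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

We analyze the algorithm in exact arithmetic. Appendix~\ref{app:bits} gives a finite-precision implementation that is still pure DP.

\subsection{Properties of the Weights}

Let $\mathrm{dist}(M,M')$ be the least $a\ge0$ with $e^{-a}M\preceq M'\preceq e^aM$. This is a complete metric on $\{M\succeq I\}$.

\begin{lemma}[Stable Reweighting]\label{lem:weights}
For every dataset, $F$ has a unique fixed point $M\succeq I$. Moreover:
\begin{enumerate}
\item $w_i\,x_i^\top M^{-1}x_i\le e/\kappa$ for all $i$.
\item At most $d\kappa$ indices have $w_i<1$.
\item The fixed points of neighboring datasets are at distance at most $\rho:=6/(\kappa p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\mathrm{dist}(M,M')=a$, then $x_i^\top M^{-1}x_i$ changes by a factor of at most $e^a$, and its weight by a factor of at most $e^{(1-p)a}$. So $F$ is a $(1-p)$-contraction of $\{M\succeq I\}$, and it has a unique fixed point.

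For any $M\succeq I$ and $\|x\|\le A$, the number $s=x^\top M^{-1}x$ satisfies $\kappa s\le nA^2$. Hence
\begin{equation}\label{eq:cap}
s\,w(s)\le\max\{1,\kappa s\}^p/\kappa\le e/\kappa ,
\end{equation}
which proves part 1. If $w(s)<1$, then $s\,w(s)>1/\kappa$. Part 2 follows because $\sum_iw_ix_i^\top M^{-1}x_i=\mathrm{tr}(I-M^{-1})\le d$.

For part 3, let $M^-$ be the fixed point after the differing covariate is replaced by $0$. Let $F$ be the map of either dataset and $M$ its fixed point. By \eqref{eq:cap}, $M^-\preceq F(M^-)\preceq(1+e/\kappa)M^-$. Thus $\mathrm{dist}(M^-,M)\le e/\kappa+(1-p)\,\mathrm{dist}(M^-,M)$. Both fixed points are therefore within $e/(\kappa p)$ of $M^-$.
\end{proof}

By Cauchy--Schwarz, any coefficients $c_i$ satisfy
\begin{equation}\label{eq:cs}
\Big\|\sum_ic_iw_ix_i\Big\|_{M^{-1}}=\sup_{\|v\|_M\le1}\sum_ic_iw_i\ip{x_i,v}\le\Big(\sum_ic_i^2\Big)^{1/2}.
\end{equation}
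In particular, $G\le n$.

\subsection{Privacy}

Define
\[
q(v)=\|v\|_M^2-2\ip{b,v}=\|v-\bar v\|_M^2-G,\qquad Q(v)=q(v)+2G+d\kappa .
\]

\begin{lemma}\label{lem:priv}
Algorithm~\ref{alg} is $(\eps/2)$-DP.
\end{lemma}
\begin{proof}
The vector $g/\|g'\|$ has the Student density, proportional to $(1+\|z\|^2)^{-\nu}$. Hence $v$ has density proportional to $Q(v)^{-\nu}$.

Use primes for a neighboring dataset, and note that $\rho\le1$. By Lemma~\ref{lem:weights}, a shared record has $|w_i'-w_i|\le2\rho w_i$, and $w_i'=w_i=1$ for all but $2d\kappa$ shared records. By \eqref{eq:cs}, shared records contribute $O(\rho\sqrt{d\kappa})$ to $\|b'-b\|_{M^{-1}}$. By part 1 of Lemma~\ref{lem:weights}, the differing record contributes $O(\kappa^{-1/2})$. Since $1/\kappa\le\rho$, we obtain
\[
\|b'-b\|_{M^{-1}}=O(\rho\sqrt{d\kappa}).
\]
Together with $\mathrm{dist}(M,M')\le\rho$, this gives
\[
|G'-G|=O(\rho)(G+d\kappa),\qquad|q'(v)-q(v)|=O(\rho)(\|v\|_M^2+d\kappa).
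\]
Now $Q(v)=\|v-\bar v\|_M^2+G+d\kappa$ and $G=\|\bar v\|_M^2$, so $\|v\|_M^2\le2Q(v)$. It follows that $Q'(v)\le(1+O(\rho))Q(v)$ for every $v$, and symmetrically. The two normalized densities thus have ratio at most $e^{O(\nu\rho)}$. Finally, $\nu\rho\le6\eps/C$.
\end{proof}

\subsection{Accuracy}

Let $\Delta=\E y^2-\E(y-\ip{x,u})^2$ be the improvement that $u$ offers. We show that the empirical gain $G$ captures a constant fraction of $n\Delta$, and that the output realizes a constant fraction of $G$ on the population. Stars denote the clean samples.

\begin{lemma}[The Gain Is Large]\label{lem:gain}
With probability $1-6e^{-j}$ over the clean sample, every dataset that differs from it in at most $k$ records has $G\ge n\Delta/20-O(d\kappa)$.
\end{lemma}
\begin{proof}
Write $a=\ip{x,u}$ and $\tau^2=1+n\E a^2$. Let $\tilde a_i$ equal $a_i^*$ if $(a_i^*)^2\le\tau^2/j$, and $0$ otherwise. The expected number of indices with $\tilde a_i\ne a_i^*$ is at most $j$. Also, $n\E|a_i^*-\tilde a_i|\le\tau\sqrt j$. Three applications of Bernstein's inequality give
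\[
\#\{i:\tilde a_i\ne a_i^*\}\le4j,\qquad\sum_i\tilde a_i^2\le4\tau^2,\qquad\sum_iy_i^*\tilde a_i\ge n\E[ya]-O(\tau\sqrt j).
\]

Let $J$ consist of the corrupted indices and those with $\tilde a_i\ne a_i^*$. Then $|J|\le k+4j\le\kappa/(2e)$. By Lemma~\ref{lem:weights}, every index has $w_ia_i^2\le(e/\kappa)\|u\|_M^2$. Therefore $\|u\|_M^2\le1+4\tau^2+\frac12\|u\|_M^2$, and so $\|u\|_M^2\le10\tau^2$.

The sums $\ip{b,u}=\sum_iw_iy_ia_i$ and $\sum_iy_i^*\tilde a_i$ differ only on $J$ and on indices with $w_i<1$. There are at most $2d\kappa$ such indices. By Cauchy--Schwarz, they contribute $O(\tau\sqrt{d\kappa})$ to either sum. Since $2n\E[ya]=n\Delta+\tau^2-1$,
\[
G\ge-q(u/20)\ge\frac{n\Delta+\tau^2-1}{20}-O(\tau\sqrt{d\kappa})-\frac{\tau^2}{40}\ge\frac{n\Delta}{20}-O(d\kappa).\qedhere
\]
\end{proof}

For $v\in\R^d$, define the following functions of $(x,y)$:
\[
g_v=\min\{(y-\ip{x,v})^2,1\}-y^2,\qquad h_v=\min\{\ip{x,v}^2,1\},\qquad f_v=g_v+h_v/12 .
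\]

\begin{lemma}[Generalization]\label{lem:gen}
Let $e_0=k+\log(|\cN|/\beta)$. With probability $1-\beta/4$ over the clean sample, every dataset that differs from it in at most $k$ records satisfies, for all $v\in\cN$,
\[
n\E g_v-O(e_0)\le\sum_if_v(x_i,y_i)\le n\E[g_v+h_v/6]+O(e_0).
\]
\end{lemma}
\begin{proof}
The function $\min\{r^2,1\}$ is $2$-Lipschitz and $|y|\le1$, so $|g_v|\le1$ and $g_v^2\le4h_v$. Thus $|f_v|\le2$ and $\E f_v^2=O(\E h_v)$. By Bernstein's inequality and a union bound, every clean sum is within $n\E h_v/12+O(\log(|\cN|/\beta))$ of $n\E f_v$. The corruptions change it by at most $4k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Privacy and running time follow from Lemma~\ref{lem:priv} and Appendix~\ref{app:bits}. The events of Lemmas~\ref{lem:gain} and~\ref{lem:gen} both hold with probability at least $1-\beta$. We show that the sample is then good. Note that $e_0=O(d\kappa)$.

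Standard $\chi^2$ tail bounds give $\|g\|^2\le\|g'\|^2/4$ with probability $1-2e^{-j}$. In that case $\|v-\bar v\|_M^2\le(G+d\kappa)/4$, and so $\|v\|\le\|v\|_M\le2\sqrt n$. Since $M\preceq2nA^2I$, rounding to $\cN$ moves $v$ by at most $1$ in $M$-norm. Hence $\|\hat v-\bar v\|_M^2\le G/2+d\kappa$, which implies
\[
q(\hat v)\le-G/2+d\kappa,\qquad\|\hat v\|_M^2\le3G+2d\kappa .
\]

Let $a_i=\ip{x_i,\hat v}$. If $w_i=1$, then $f_{\hat v}(x_i,y_i)\le w_i(a_i^2-2y_ia_i+a_i^2/12)$. For the at most $d\kappa$ other indices, the left side is at most $2$ and the right side is at least $-1$. Summing,
\[
\sum_if_{\hat v}(x_i,y_i)\le q(\hat v)+\|\hat v\|_M^2/12+3d\kappa\le-G/4+O(d\kappa).
\]
Lemma~\ref{lem:gain} and $G\ge0$ give $G/4\ge cn\Delta-O(d\kappa)$. By Lemma~\ref{lem:gen}, $\E g_{\hat v}\le-c\Delta+O(d\kappa/n)$. This is \eqref{eq:step}.
\end{proof}

\section{Computational Lower Bound}

\begin{theorem}[Full Version of Theorem~\ref{thm:lowerinf}]\label{thm:lower}
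Fix $\gamma\in(0,1)$. Let $n,\alpha,\beta,\eps,\delta,\eta$ be rational functions of $d$, in the sense that they take rational values computable in time $d^{O(1)}$. Suppose $n\le d^{O(1)}$, $0<\alpha\le1/8$, $0<\beta\le1/3$, $0<\eps\le1$ and $0\le\delta\le\eps/10$. Suppose also that for all large $d$,
\begin{equation}\label{eq:toogood}
\alpha^2\le d^{1-\gamma}\Big(\eta+\frac{\Lambda}{\eps n}\Big),\qquad\text{where }\Lambda=\min\{d+\log(1/\beta),\ \log(\eps/\delta)\}.
\end{equation}
If a polynomial-time $(\eps,\delta)$-DP algorithm solves Problem~\ref{prob} with these parameters and $R=d^{13}$, then 3SAT on $m$ variables has a bounded-error algorithm with running time $2^{O(m^{2/3}\log m)}$.
\end{theorem}

The source of hardness is the following lemma, proved in Section~\ref{sec:gap}.

\begin{lemma}[Sparse Versus Spread]\label{lem:gap}
Fix $\gamma\in(0,1)$. Given a 3CNF formula on $m$ variables, with $m$ large, one can compute in time $N^{O(1)}$ a power of four $N=2^{\Theta(m^{2/3}\log m)}$, an integer $S\ge N^{1-\gamma}$, a rational subspace $U\subseteq\R^N$ and a rational linear functional $\phi$, such that:
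\begin{enumerate}
\item If the formula is satisfiable, some $u^*\in U\cap\mathbb Z^N$ has $\phi(u^*)=1$ and $\|u^*\|_1\le N^\gamma$.
\item Otherwise, every $u\in U$ with $|\phi(u)|\ge1/4$ and $\|u\|_\infty\le N^5$ has at least $S$ coordinates of magnitude at least $N^{-5}$.
\end{enumerate}
\end{lemma}

\subsection{The Hard Distribution}

Apply Lemma~\ref{lem:gap} with $\gamma/3$. Let $u_1$ be the shortest vector of $U$ with $\phi(u_1)=1$. If it does not exist, or if $\|u_1\|>N$, then the formula is unsatisfiable and we stop. Let $P$ be the orthogonal projection onto $U\cap\ker\phi$. Let $D$ be $N$ times a common denominator of the entries of $u_1$.

Draw $w\in\{\pm1\}^N$ uniformly. Independently, draw an $N\times N$ matrix $W$ whose entries are i.i.d.\ uniform on $\frac1D\mathbb Z\cap[0,N^2)$. Put $d=2N+1$, write $\theta=(\theta_0,\vartheta,z)\in\R\times\R^N\times\R^N$, and define a linear map $\Phi:\R^d\to U$ by
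\[
\Phi\theta=\big(\ip{w,\vartheta}/N-\theta_0\big)u_1+P(z+W\vartheta).
\]
Thus $\phi(\Phi\theta)=\ip{w,\vartheta}/N-\theta_0$.

For $\sigma\in\{1/4,8\}$, let $\cD_\sigma$ be the uniform mixture of the four types of record below. Each covariate is specified by the functional $\theta\mapsto\ip{x,\theta}$.
\begin{center}\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|l}
Type & $\ip{x,\theta}$ & $y$ & Randomness\\\hline
1 & $\theta_0$ & $1$ & none\\
2 & $\sigma\ip{g,\vartheta}/\sqrt N$ & $0$ & $g$ uniform in $\{\pm1\}^N$\\
3 & $\ip{g,z}/N^4$ & $0$ & $g$ uniform in $\{\pm1\}^N$\\
4 & $N^5\ip{g,\Phi\theta}$ & $0$ & $g_i$ i.i.d.: a uniform sign with probability $1/S$, else $0$
\end{tabular}
\end{center}
All covariates have norm at most $N^9$, and the comparison vectors below have norm at most $N^4$. Dividing covariates by $N^9$ therefore fits Problem~\ref{prob} with $R=d^{13}$. We leave this rescaling implicit. Write $\err_\sigma$ for the truncated error under $\cD_\sigma$, and let
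\[
T_{w,\sigma}=\big\{\theta:\ \|\vartheta\|\le2\sqrt N/\sigma,\ \ \ip{w,\vartheta}\ge N/3\big\}.
\]

\begin{lemma}[Accuracy Forces the Equation]\label{lem:unsat}
If the formula is unsatisfiable, every $\theta$ with $\err_\sigma(\theta)\le1/25$ lies in $T_{w,\sigma}$.
\end{lemma}
\begin{proof}
The expected loss on each type is at most $4/25<3/16$. Type 1 gives $|\theta_0-1|\le2/5$. By Fact~\ref{fact:signs}, types 2 and 3 give $\|\vartheta\|\le2\sqrt N/\sigma$ and $\|z\|\le2N^4$. Since $\|W\|\le N^3$, we get $\|\Phi\theta\|\le N^5$.

Suppose $|\phi(\Phi\theta)|\ge1/4$. Then $\Phi\theta$ has $S$ coordinates of magnitude at least $N^{-5}$. In a record of type 4, $g$ is nonzero on one of them with probability at least $1-1/e$. Given the rest of $g$, at least one of the two signs at that coordinate makes $|\ip{x,\theta}|\ge1$. The expected loss on type 4 is then at least $(1-1/e)/2>4/25$, a contradiction. Hence $\ip{w,\vartheta}/N>3/5-1/4>1/3$.
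\end{proof}

If the formula is satisfiable, call a record \emph{exposed} when it has type 4 and $\ip{g,u^*}\ne0$. This happens with probability at most $N^{\gamma/3}/S\le N^{2\gamma/3-1}$. Given a dataset $X$, let $X'$ be obtained by replacing each exposed record by $(0,0)$.

\begin{lemma}[Unexposed Records Hide $w$]\label{lem:sat}
If the formula is satisfiable, there is a coupling with a dataset $\tilde X$ that is independent of $w$ and equals $X'$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $c=u_1-u^*$, so that $Pc=c$ and $\|c\|\le2N$. With $W'=W+cw^\top/N$,
\[
\Phi\theta=\big(\ip{w,\vartheta}/N-\theta_0\big)u^*+P(z-\theta_0c+W'\vartheta).
\]
The first term vanishes against $g$ in every unexposed record of type 4. So $X'$ is a function of $W'$ and of the coins that choose the types and the vectors $g$.

The entries of $cw^\top/N$ are multiples of $1/D$. For each fixed $w$, the law of $W'$ is therefore within total variation distance $\sum_{i,i'}|c_i|/N^3=\|c\|_1/N^2=o(1)$ of the law of $W$. Couple $W'$ with a matrix $\tilde W$ that has the law of $W$ and is independent of $w$. Build $\tilde X$ from $\tilde W$ with the same coins.
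\end{proof}

\subsection{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

\begin{proof}
Let $\cM$ be the assumed algorithm, and let $\lambda=50\alpha^2\le1$. Draw a dataset $X$ of $n$ independent records, each from $\cD_\sigma$ with probability $\lambda$ and equal to $(0,0)$ otherwise. This dilution multiplies both $\err$ and $\OPT$ by $\lambda$, so excess error $\alpha^2$ corresponds to excess error $1/50$ before dilution. It does not affect Lemma~\ref{lem:sat}. Generating $X$ and running $\cM$ take time $N^{O(1)}$.

Let $k=10\lambda nN^{2\gamma/3-1}$. If the formula is satisfiable, then by Markov's inequality $X$ has at most $k$ exposed records with probability at least $9/10$. By \eqref{eq:toogood}, $k\le O(d^{-\gamma/3})\max\{\eta n,\Lambda/\eps\}$. We distinguish three cases. In the first two, $\eps k=o(\Lambda)$, and hence $e^{\eps k}\delta/\eps\le1/10+o(1)$.

\paragraph{Case 1: $\eta n\le\Lambda/\eps$ and $\log(1/\beta)\le d$.} Take $\sigma=1/4$, and declare the formula unsatisfiable exactly when $\cM(X)\in T_{w,\sigma}$.

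The vector $\theta=(1,w,-Ww)$ has $\Phi\theta=0$. Its untruncated risk under $\cD_\sigma$ is at most $\frac14(\sigma^2+1/N)\le1/50$. So $\err_\sigma(\cM(X))\le1/25$ with probability at least $2/3$. By Lemma~\ref{lem:unsat}, an unsatisfiable formula is recognized with probability at least $2/3$.

Suppose the formula is satisfiable. The output $\cM(\tilde X)$ is independent of $w$, so Fact~\ref{fact:signs} gives $\Pr[\cM(\tilde X)\in T_{w,\sigma}]\le e^{-N/1152}$. Apply Fact~\ref{fact:group} to each outcome of $(w,X,\tilde X)$ in which the datasets differ in at most $k$ records, and average. Since $\eps k=o(N)$,
\[
\Pr[\cM(X)\in T_{w,\sigma}]\le\frac1{10}+o(1)+e^{\eps k}\Big(e^{-N/1152}+\frac\delta\eps\Big)\le\frac15+o(1).
\]

\paragraph{Case 2: $\eta n\le\Lambda/\eps$ and $\log(1/\beta)>d$.} Take $\sigma=8$. Estimate $\err_\sigma(\cM(X))$ from $N$ fresh records, and declare the formula satisfiable exactly when the estimate is below $3/100$. By Cauchy--Schwarz, $T_{w,8}$ is empty. So for an unsatisfiable formula every $\theta$ has error above $1/25$, and the test errs with probability $o(1)$.

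Suppose the formula is satisfiable, and fix $w$ and $W$. Then $X'$ is an i.i.d.\ sample. The vector $\theta=(1,0,c)$ has $\Phi\theta=-u^*$, so its risk under the law of a record of $X'$ is $o(\lambda)$. Exposed records have probability $o(1)$ under $\cD_\sigma$. Hence any output that is accurate for $X'$ has $\err_\sigma\le1/50+o(1)$. By Fact~\ref{fact:group}, $\cM(X)$ fails to be such an output with probability at most $\frac1{10}+e^{\eps k}(\beta+\delta/\eps)\le\frac15+o(1)$.

\paragraph{Case 3: $\eta n>\Lambda/\eps$.} Use the test of Case 2. Now $k\le\eta n$. For a satisfiable formula, an adversary can turn $X'$ into $X$ with probability at least $9/10$. So $\cM(X)$ is accurate for $X'$ with probability at least $2/3-1/10$.

In each case the acceptance probabilities for satisfiable and unsatisfiable formulas are separated by a constant. Repetition gives a bounded-error algorithm.
\end{proof}

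\subsection{Proof of Lemma~\ref{lem:gap}}\label{sec:gap}

We first create a gap that is an arbitrarily large power of the sparsity, though tiny compared with the dimension.

\begin{lemma}[Base Gap]\label{lem:base}
Let $K=m^{O(1)}$, with any fixed exponent. For large $m$, one can compute from the formula, in time $2^{O(\sqrt m\log^2m)}$, a rational subspace $V\subseteq\R^{N_0}$ and a functional $\phi_0$ such that:
\begin{enumerate}
\item If the formula is satisfiable, some $x^*\in V\cap\{0,1\}^{N_0}$ has $\phi_0(x^*)=1$ and $\|x^*\|_1\le m^5$.
\item Otherwise, $|x|_{1/4}\ge K|\phi_0(x)|^{1/4}$ for all $x\in V$.
\end{enumerate}
\end{lemma}

We derive Lemma~\ref{lem:gap} from this lemma, and prove the lemma afterwards.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $b=\lceil m^{2/3}\rceil$. Choose powers of two $h$ and $q$ with $m^{4/\gamma}\le h<2m^{4/\gamma}$ and $m^2\le q/h<2m^2$. Set $r=\lfloor\gamma b/3\rfloor$ and $S=h^b$. Apply Lemma~\ref{lem:base} with $K=q^{\lceil12/\gamma\rceil}$.

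Let $\Pi=\F_q\times\F_q^b$. Since $N_0=q^{o(b)}$, we can embed $\Pi\times[N_0]$ in $\F_q^{2b}$. Fact~\ref{fact:guv} gives an $(S,1/4)$-lossless family $(H_y)_{y\in\F_q}$ on this set. For $v\in\R^{\Pi\times[N_0]}$, let $\Gamma v=(H_yv)_{y\in\F_q}\in\R^\Pi$. We always have $|\Gamma v|_{1/4}\le q|v|_{1/4}$. If $v$ has at most $S$ nonzero entries, Lemma~\ref{lem:hash} gives $|\Gamma v|_{1/4}\ge\frac q2|v|_{1/4}$.

A vector $u\in U$ consists of layers $u^0,\dots,u^r\in\R^{\Pi\times[N_0]}$. Layer $i$ is made of blocks $u^{i,\pi}\in V$, one for each $\pi\in\Pi$, subject to
\[
\phi_0(u^{i+1,\pi})=(\Gamma u^i)_\pi\qquad\text{for all }i<r\text{ and }\pi\in\Pi .
\]
Fix any $\pi_0\in\Pi$ and put $\phi(u)=\phi_0(u^{0,\pi_0})$. Append zero coordinates until the length $N$ is a power of four. Then $N=q^{(1+o(1))b}$. Since $\log h/\log q\ge1-\gamma/2-o(1)$, we have $S\ge N^{1-\gamma}$.

\paragraph{Satisfiable formulas.} Put $x^*$ in block $(0,\pi_0)$ and zero in the rest of layer $0$. Set $u^{i+1,\pi}=(\Gamma u^i)_\pi\,x^*$. This gives a nonnegative integer vector in $U$ with $\phi=1$. Its $\ell_1$ norm grows by a factor of at most $qm^5\le q^2$ per layer. So it is at most $(r+1)q^{2r+1}\le N^\gamma$.

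\paragraph{Unsatisfiable formulas.} Suppose $u\in U$ has $|\phi(u)|\ge1/4$ and $\|u\|_\infty\le N^5$, but fewer than $S$ coordinates of magnitude at least $N^{-5}$. Let $A_i=|u^i|_{1/4}$. Lemma~\ref{lem:base} gives $A_0\ge K/2\ge6$. Coordinates of magnitude below $N^{-5}$ contribute at most $N\cdot N^{-5/4}\le1$ to $A_i$. Apply Lemma~\ref{lem:base} to each block of layer $i+1$, and split $u^i$ into its large and small coordinates. If $A_i\ge6$, we obtain
\[
A_{i+1}\ge K|\Gamma u^i|_{1/4}\ge Kq\Big(\frac{A_i-1}2-1\Big)\ge KA_i .
\]
Hence $A_r\ge K^r\ge N^{4-o(1)}$. But $A_r\le N\cdot N^{5/4}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $t=\lceil\sqrt m\rceil$ and view an assignment as a matrix $Z\in\F_2^{t\times t}$. Put $\xi=1/(1000t^3)$ and $K_0=\lceil K^2/\xi\rceil$. Use Fact~\ref{fact:guv} with $\ell=t$, $h=2$, $b=\lceil\log_2K_0\rceil$, and a field of characteristic two with between $t^6/2$ and $t^6$ elements. Restricting to $\F_2^t$ gives at most $t^6$ matrices $H_y\in\F_2^{t'\times t}$, with $t'=O(\log^2m)$, that form a $(K_0,\xi/t)$-lossless family. By Lemma~\ref{lem:hash}, they are $(K_0,\xi)$-lossless on tuples of at most $t'+3\le t$ vectors.

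\paragraph{The subspace.} A vector $x$ consists of the following real-valued tables.
\begin{itemize}
\item For each seed $y$, a table $\nu_y$ indexed by matrices $C\in\F_2^{t\times t'}$. The intended value of $C$ is $ZH_y^\top$.
\item For each seed $y$ and each $I\subseteq[t]$ with $|I|\le3$, a table $\mu_{y,I}$ indexed by pairs $(B,Z_I)$. Here $B\in\F_2^{t'\times t}$ has intended value $H_yZ$. The matrix $Z_I\in\F_2^{I\times t}$ ranges over the assignments to the rows in $I$ that satisfy every clause contained in those rows.
\end{itemize}
The subspace $V$ is defined by two families of linear equations.
\begin{enumerate}
\item[(V1)] For $I'\subseteq I$, the pushforward of $\mu_{y,I}$ under $(B,Z_I)\mapsto(B,Z_{I'})$ is $\mu_{y,I'}$.
\item[(V2)] For all $y,y',I$, the pushforward of $\mu_{y,I}$ under $(B,Z_I)\mapsto(BH_{y'}^\top,Z_IH_{y'}^\top)$ equals the pushforward of $\nu_{y'}$ under $C\mapsto(H_yC,C_I)$.
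\end{enumerate}
By (V2), all tables have the same sum, which we call $\phi_0(x)$. There are at most $t^6(1+t^3)\le m^5$ tables, each of size at most $2^{(t'+3)t}$. If $Z$ satisfies the formula, placing a single $1$ at the intended index of each table gives $x^*$.

\paragraph{One hash nearly determines every row.} For part 2, by homogeneity it suffices to show that the formula is satisfiable whenever some $x\in V$ has $\phi_0(x)=1$ and $|x|_{1/4}<K$.

Let $\mu$ be any table of such an $x$. Its entries sum to $1$, so $|\mu|_{1/2}\ge1$. Each entry outside the $K_0$ largest satisfies $|\mu_i|^{1/4}\le K/K_0$, so these entries contribute at most $K^2/K_0\le\xi$ to $|\mu|_{1/2}$. Apply Lemma~\ref{lem:hash} to the $K_0$ largest entries. Some seed $y$ then satisfies
\begin{equation}\label{eq:keep}
|H_y\mu|_{1/2}\ge(1-2\xi)(|\mu|_{1/2}-\xi)-\xi\ge(1-4\xi)|\mu|_{1/2}.
\end{equation}
Here $H_y$ acts on the columns of $C$, or on the rows of $(B,Z_I)$, according to the type of table.

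Let $a=\max_{y'}|\nu_{y'}|_{1/2}$. By (V2), every hash of $\mu_{y,I}$ is a pushforward of some $\nu_{y'}$. So \eqref{eq:keep} gives $(1-4\xi)|\mu_{y,I}|_{1/2}\le a$ for all $y$ and $I$. Next apply \eqref{eq:keep} to a table $\nu_{y'}$ that attains $a$, and use (V2) with $I=\emptyset$. This yields a seed $y$ with $|\mu_{y,\emptyset}|_{1/2}\ge(1-4\xi)a$. For this seed,
\begin{equation}\label{eq:flat}
|\mu_{y,I}|_{1/2}\le(1+10\xi)\,|\mu_{y,\emptyset}|_{1/2}\qquad\text{for all }I.
\end{equation}

\paragraph{Decoding.} Define $e_I(B)=|\mu_{y,I}(B,\cdot)|_{1/2}-|\mu_{y,\emptyset}(B)|^{1/2}$, which is nonnegative by (V1). There are at most $t^3$ sets $I$, so \eqref{eq:flat} gives
\[
\sum_B\sum_Ie_I(B)\le0.01\sum_B|\mu_{y,\emptyset}(B)|^{1/2}.
\]
Hence some $B$ with $\mu_{y,\emptyset}(B)\ne0$ has $e_I(B)\le0.01|\mu_{y,\emptyset}(B)|^{1/2}$ for all $I$.

Let $\pi_I=\mu_{y,I}(B,\cdot)/\mu_{y,\emptyset}(B)$. Its entries sum to $1$, and $|\pi_I|_{1/2}\le1.01$. From $1\le\|\pi_I\|_1\le1.01\|\pi_I\|_\infty^{1/2}$ we get $\|\pi_I\|_\infty^{1/2}\ge0.99$. The remaining entries contribute at most $0.02$ to $|\pi_I|_{1/2}$, and so at most $0.0004$ to $\|\pi_I\|_1$. Thus $\pi_I$ is within $0.001$ in $\ell_1$ of the point mass at some assignment $Z^{(I)}$.

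By (V1), $\pi_{\{i\}}$ is a pushforward of $\pi_I$ whenever $i\in I$. Pushforwards do not increase $\ell_1$ distance, so row $i$ of $Z^{(I)}$ equals $Z^{(\{i\})}$. The rows $Z^{(\{i\})}$ therefore form one matrix that agrees with every $Z^{(I)}$. Every clause lies within three rows, so this matrix satisfies the formula.
\end{proof}

\begin{thebibliography}{CDMM26}\small
\bibitem[ABCS26]{ABCS26} D. Adil, J. B{\l}asiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
\bibitem[ABMT25]{ABMT25} P. Anderson, A. Bakshi, M. Majid, S. Tiegel. Sample-optimal private regression in polynomial time. arXiv:2503.24321.
\bibitem[ABSS97]{ABSS97} S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{JCSS}, 1997.
\bibitem[AUZ23]{AUZ23} H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. \emph{ICML}, 2023.
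\bibitem[BGI+08]{BGIKS08} R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton}, 2008.
\bibitem[BHH+24]{BHH24} G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo, A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409.
\bibitem[BHS23]{BHS23} G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. arXiv:2301.12250.
\bibitem[BS19]{BS19} M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. \emph{NeurIPS}, 2019.
\bibitem[BV18]{BV18} V. Balcer, S. Vadhan. Differential privacy on finite computers. \emph{ITCS}, 2018.
\bibitem[CDMM26]{CDMM26} S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.
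\bibitem[CLM+15]{CLM15} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[CLRS25]{CLRS25} F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.
\bibitem[CP15]{CP15} M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[DHPT25]{DHPT25} I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
\bibitem[DKS19]{DKS19} I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. \emph{SODA}, 2019.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[FZ26]{FZ26} C. Fan, Z. Zou. The hardness of private release via witness recovery. arXiv:2612.44335.
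\bibitem[Gao26]{Gao26} S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.
\bibitem[GH22]{GH22} K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. \emph{NeurIPS}, 2022.
\bibitem[GKKW02]{GKKW02} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[GUV09]{GUV09} V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{JACM}, 2009.
\bibitem[HM13]{HM13} M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.
\bibitem[HT10]{HT10} M. Hardt, K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem[IP01]{IP01} R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. \emph{JCSS}, 2001.
\bibitem[KDH23]{KDH23} R. Kuditipudi, J. Duchi, S. Haque. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078.
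\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[MVZ21]{MVZ21} J. Mourtada, T. Va\v{s}kevi\v{c}ius, N. Zhivotovskiy. Distribution-free robust linear regression. \emph{Mathematical Statistics and Learning}, 2021.
\bibitem[NRS07]{NRS07} K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
\bibitem[SVP26]{SVP26} Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.
\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Efficient Implementation of \textsc{Step}}\label{app:bits}

The iteration $M\mapsto F(M)$, started at $I$, begins within distance $\log(2nA^2)$ of the fixed point and contracts by $1-p$. So $M$, $b$ and $G$ can be computed to $\ell$ bits in time polynomial in $\ell$, $\log A$ and the input length. Given $g'$, each coordinate of $v$ is Gaussian with variance at least $1/(2nA^2\|g'\|^2)$. Its density is therefore at most $\mathrm{poly}(n,A)$, and a numerical error of $2^{-\ell}$ changes the rounding with probability at most $2^{-\ell}\mathrm{poly}(n,A)$. Thus we can sample the output of Algorithm~\ref{alg} within total variation distance $\zeta$ in time polynomial in $\log(1/\zeta)$, $\log A$ and the input length.

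To keep pure privacy, we output a uniform element of $\cN$ with probability $\beta/2$, as in \cite{BV18}. The exact mixed mechanism is $(\eps/2)$-DP and gives each point probability at least $\beta/(2|\cN|)$. With $\zeta=\eps\beta/(20|\cN|)$, the implemented probabilities are within a factor $1\pm\eps/10$ of the exact ones, so the implementation is $\eps$-DP. On a good sample it fails with probability at most $2e^{-j}+\beta/2+\zeta\le\beta$. Since $\kappa\le n$, we have $\log(1/\zeta)\le\mathrm{poly}(n,\log A)$.

\subsection{Proof of Proposition~\ref{prop:it}}

Replace \textsc{Step} by the exponential mechanism \cite{MT07} over $\cN$ with loss $\sum_if_v(x_i,y_i)$, which has sensitivity at most $4$. With probability $1-\beta$, its output has loss within $O(\log(|\cN|/\beta)/\eps)$ of the minimum. Writing $a=\ip{x,u}$,
\[
\E[g_{cu}+h_{cu}/6]\le\E\big[-2cya+\tfrac76c^2a^2\big]\le-c\Delta .
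\]
Rounding $cu$ to $\cN$ changes the left side by $O(\sqrt d/n)$. The two inequalities of Lemma~\ref{lem:gen} now give \eqref{eq:step} with $\xi=O\big(\frac1n(k+\log(|\cN|/\beta)/\eps)\big)$. The proof of Theorem~\ref{thm:upper} applies with this value of $\xi$.\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\mathcal E$ be the event $\|x\|^2\le dLn$. It fails with probability at most $1/n\le\alpha^2$. Replace records outside $\mathcal E$ by $(0,0)$. Define
\[
\psi_B(a)=\E_\zeta\min\{(\zeta-a)^2,B\}=\int_0^B\Pr[(\zeta-a)^2>s]\,ds,
\]
and choose $1\le B=O(\log(2/\alpha))$ with $\psi_B(0)\ge1-\alpha^2$. Divide covariates by $\sqrt{dLn}$ and labels by $\sqrt B$, apply Theorem~\ref{thm:upper}, and undo the scaling. With $a=\ip{x,\hat\theta-\theta}$, this gives $\E[\mathbf 1_{\mathcal E}\psi_B(a)]\le\Pr[\mathcal E]+\alpha^2$.

The integrand defining $\psi_B$ is even in $a$ and increasing in $|a|$, and $\psi_1''(0)>0$. Hence
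\[
\psi_B(a)-\psi_B(0)\ge\psi_1(a)-\psi_1(0)=\Omega(\min\{a^2,1\}).
\]
It follows that $\E\min\{a^2,1\}=O(\alpha^2)$. By the anti-concentration assumption, the left side is at least $c_0\min\{c_0\|\Sigma^{1/2}(\hat\theta-\theta)\|^2,1\}$. The claim follows for small enough $\alpha$.\qed

\end{document}
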